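# THE EXISTENCE OF OPTIMAL STOPPING RULES FOR $S_n/n$: A SHARP THRESHOLD AND AN INTEGRAL TEST

Claude

*Autonomous unpublished manuscript*

**1. Introduction and summary.** A player watches independent, identically distributed random variables and is paid their average at the moment he chooses to stop. Siegmund [15] showed, under an integrability condition, that a stopping problem has a best *extended* rule, one which may go on forever, and that such rules do not raise the value. Whether there is a best rule in the ordinary sense then depends on whether his extended rule stops. We study this question for the average, whose coin-tossing case is Example 8 of [15].

Let $X,X_1,X_2,\dots$ be iid with law $F$, and put $S_n=X_1+\dots+X_n$ and $Y=X^-$. We assume throughout that
$$EX=0,\qquad P(X=0)<1,\qquad E(X^+\log^+X)<\infty. \tag{1}$$
The first condition is a normalization, and without the last the value is infinite ([4], [12]). An *optimal rule* is an almost surely finite stopping time $\tau$ which maximizes $E(S_\tau/\tau)$.

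An optimal rule was shown to exist by Chow and Robbins [3] for a fair coin, and by Dvoretzky [6] and Teicher and Wolfowitz [16] for finite variance. Davis [5] and Klass [9] showed that a moment of order greater than one suffices. Klass also found that there need not be an optimal rule. To state his criteria put
$$\ell(x)=E[X\log(X/x);\,X>x],\qquad I=\int^\infty\frac{x\,dF(x)}{\ell(x)},\qquad \theta=\limsup_{x\to\infty}\frac{E[Y;\,Y>x]}{\ell(x)},$$
and let $b_n=n\ell(b_n)$. If $X$ is bounded above we set $I=\infty$ and do not use $\theta$. Klass proved the following.

(i) There is an optimal rule if $I=\infty$.

(ii) There is none if $P(|X_n|\ge b_n\text{ i.o.})=0$.

(iii) There is one if $P(|X_n|\ge b_nc_n\text{ i.o.})=1$ for an increasing sequence with $\sum 1/c_{2^n}<\infty$.

Related conditions are in [1] and [2]. When $I<\infty$, the hypothesis of (ii) forces $\theta=0$ and that of (iii) forces $\theta=\infty$. We know of no later work which settles the cases in between.

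Our first conclusion (Corollary 1) needs no regularity of $F$:

*If $I<\infty$, there is an optimal rule when $\theta>1$, and there is none when $\theta<1$.*

This comes from a finer test, which reaches into the critical case $\theta=1$. Define
$$\phi(x)=E[Y-x(1-e^{-Y/x})],\qquad \mu(x)=E[X^+\min(1,X^+/x)],\qquad L=\log(e+\ell/\mu),$$
$$g=\ell-\phi,\qquad h=g-\mu\,(L+\log L).$$
Say that a function $f$ *passes the test* if
$$\frac{f(x)}{\mu(x)}\to\infty\quad(x\to\infty)\qquad\text{and}\qquad\int^\infty\frac{x\,dF(x)}{f(x)}<\infty .$$
The main result, Theorem 2, holds for every law satisfying (1):

*If there is no optimal rule, then $g$ passes the test. If $h$ passes the test, then there is no optimal rule.*

The condition on $g$ is necessary and sufficient whenever $\theta\ne1$. It is also necessary and sufficient, whatever $\theta$ may be, when both tails are logarithmico-exponential functions (Corollary 2). The proof does not use the earlier existence theorems, and it recovers (i)–(iii).

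Some irregular laws with $\theta=1$ fall between the two halves of Theorem 2, and we do not decide all of them. Theorem 3 shows that a gap of this kind is unavoidable. The coefficient of $\mu L$ in $h$ cannot be lowered. Moreover, there are two laws with the same right tail, asymptotically equal left tails and asymptotically equal functions $g$, of which exactly one has an optimal rule.

The heuristic meaning of $g$ is as follows. A player who waits for one very large observation faces a discrete form of Elfving's problem ([15], Example 6) with the nonintegrable discount $1/n$, and can expect about $\ell$. Meanwhile the average hovers near $\phi$, because the large negative observations which would pull it to zero have not yet appeared (compare [10]). The test asks whether large observations bridge the difference infinitely often.

Section 2 contains three lemmas and Section 3 locates the optimal boundary. Section 4 proves the test, and Section 5 constructs the critical examples. Several tools are borrowed. Rules which wait for one large observation go back to [4], [12] and [9]. Lemma 2(b) is the Cramér–Lundberg argument, and Lemma 3 adapts the barrier method for obstacle problems. The choice of indices in Section 3 is that of Pólya peaks, and the splitting by the largest summand in Section 4 follows Fuk and Nagaev [7].

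**2. Preliminary lemmas.** Write $m(x)=E[X;X>x]$ and $m_-(x)=E[Y;Y>x]$. Then
$$\ell(x)=\int_x^\infty m(u)\frac{du}u,\qquad \mu(x)=\frac1x\int_0^xm(u)\,du\ \ge\ m(x).$$
The functions $\ell,\phi,\mu$ are continuous and nonincreasing and tend to $0$. The function $x\mu(x)$ is positive and nondecreasing. We often use
$$0\le \ell(x)-\ell(z)\le\mu(x)\log(z/x),\qquad z\ge x. \tag{2}$$

Let
$$V_n(s)=\sup_\tau E\,\frac{s+S_\tau}{n+\tau},$$
where $\tau$ runs over stopping times with values $0,1,\dots,\infty$ and the reward at $\infty$ is $0$. By (1) and the $L\log L$ maximal inequality, $E\sup S_n^+/n<\infty$. Theorems 1, 3, 4 and 6 of [15] therefore apply. They say that finite stopping times give the same supremum, that
$$V_n(s)=\max\{s/n,\ EV_{n+1}(s+X)\},$$
and that the supremum is attained by stopping as soon as the reward equals the value.

The function $V_n\ge0$ is a supremum of affine functions with slopes in $[0,1/n]$. It is thus convex, and $\{s:V_n(s)=s/n\}=[a_n,\infty)$ for some $a_n$ with $nV_n(0)\le a_n\le\infty$. The first lemma is in substance due to Klass [9].

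LEMMA 1. *There is no optimal rule if and only if, with probability one, $S_n<a_n$ for all large $n$.*

PROOF. Let $\sigma$ be the first $n\ge1$ with $S_n\ge a_n$. By the Hewitt–Savage law $P(S_n\ge a_n\text{ i.o.})$ is $0$ or $1$. If it is $1$, then $\sigma$ is finite and optimal.

If it is $0$, choose $N$ so that $\{S_n<a_n\text{ for all }n\ge N\}$ has positive probability. The event $\{S_n<a_n\text{ for all }n<N\}$ also has positive probability, since $P(X<0)>0$. Both events are decreasing in the $X_i$, so Harris's inequality [8] gives $P(\sigma=\infty)>0$. For every finite $\tau$ we then have $E(S_\tau/\tau)<EV_\tau(S_\tau)\le EV_1(S_1)$, because $V_n(S_n)$ is a nonnegative supermartingale. The last quantity is the value. ∎

For $x>0$ and $B\ge1$ put
$$\psi_B(x)=\frac xB\log E\,e^{B\min(X,x)/x},\qquad \psi=\psi_1,\qquad q(x)=\frac{E\min(X^+,x)^2}{x}\le\mu(x).$$
The sequence
$$M_n=\exp\Big\{\frac Bx\Big(\sum_{i\le n}\min(X_i,x)-n\psi_B(x)\Big)\Big\} \tag{3}$$
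is a martingale with mean one.

LEMMA 2. *Fix $A>0$ and $B\ge1$. For all large $x$, with the functions evaluated at $x$,*

(a) $\phi-2\mu\le\psi\le\phi+\mu$ *and* $\psi_B\ge\phi-2\mu+Bq/2$;

(b) $P(S_n\ge n\psi_B+Ax\text{ for some }n)\ge e^{-AB-B-1}$;

(c) $P(S_n\ge n\psi-x)\ge\frac14\exp\{-2n[\phi(x/2)-\phi(x)+5\mu(x)]/x\}$ *for all* $n\ge0$.

PROOF. Let $z=x/B$ and $\chi(r)=e^r-1-r$. Since $EX=0$,
$$\Psi:=z\big(Ee^{\min(X,x)/z}-1\big)=\phi(z)+zE\chi\big(\min(X^+,x)/z\big)-E(X-x)^+ .$$
The middle term lies between $Bq/2$ and $q\chi(B)/B$. Thus $\Psi\to0$, and $\psi_B=z\log(1+\Psi/z)$ satisfies $\Psi-o(1/x)\le\psi_B\le\Psi$. As $1/x=O(\mu(x))$, this proves (a). It also gives $\psi_2(x)\le\phi(x/2)+3\mu(x)$.

The martingale (3) tends to zero almost surely, and $M_n/M_{n-1}\le e^{B+1}$ for large $x$. When stopped on reaching $e^{AB}$ it is bounded by $e^{AB+B+1}$ and has mean one. This proves (b).

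For $B=1$ we have $EM_n^2=\exp\{2n(\psi_2-\psi)/x\}$. The inequality $P(M_n\ge\frac12)\ge1/(4EM_n^2)$ gives (c). ∎

The next lemma turns an approximate bound on the value into a bound on the exact boundary. It matters that $\delta$ may be much smaller than $u$.

LEMMA 3. *Let $n\ge1$, $\delta>0$ and $0\le u\le n\delta$. Suppose that*
$$V_k(ku)\le u+\delta\quad(n\le k\le2n),\qquad \phi(n\delta)\le u+\delta,\qquad\mu(n\delta)\le\delta .$$
*Then $a_n\le n(u+300\,\delta)$.*

PROOF. Put $d=150\,\delta$. Let $\rho(r)=d+de^{r/d-2}$ for $r\le2d$, and $\rho(r)=r$ for $r\ge2d$. This function is convex, $\rho(r)\ge\max(r,d)$, and $\rho'(r)=\min(1,e^{r/d-2})$. Consequently
$$\rho(r+\xi)-\rho(r)-\rho'(r)\xi\le\begin{cases}\rho'(r)\,d\,\chi(\xi/d),&\xi\le0,\\ \xi\min(1,\xi/d),&\xi\ge0.\end{cases} \tag{4}$$
Define $H_k(s)=u+\rho(s/k-u)+\delta(k-n)/n$. We show by backward induction that $V_k\le H_k$ for $n\le k\le2n$.

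Write $r=s/k-u$. The hypothesis and the bounds on the slope of $V_k$ give $V_k(s)\le u+\delta+r^+$. This proves the claim when $k=2n$, and for every $k$ when $r\le d/2$.

Suppose $k<2n$ and $r>d/2$. Put $r_1=r-(r+u)/(k+1)$. Then $r_1\ge-\delta$, so $\rho'(r_1)\ge e^{-3}$. Also $(s+X)/(k+1)-u=r_1+X/(k+1)$. Apply (4) at $r_1$ and use $\rho(r)\ge\rho(r_1)+\rho'(r_1)(r-r_1)$. With $z=(k+1)d\ge n\delta$ we get
$$E\rho\Big(r_1+\frac X{k+1}\Big)-\rho(r)\le\frac{\rho'(r_1)(\phi(z)-r-u)+\mu(z)}{k+1}\le\frac{(1-74e^{-3})\delta}{k+1}\le-\frac\delta n .$$
Hence $EH_{k+1}(s+X)\le H_k(s)$. Since $H_k(s)\ge s/k$, the induction is complete. Finally, $H_n(s)=s/n$ at $s=n(u+2d)$. ∎

By dominated convergence, $V_k(0)\le E\sup_jS_j^+/(k+j)\to0$. Lemma 3 with $u=0$ therefore shows that every $a_n$ is finite and that $a_n/n\to0$.

**3. Location of the boundary.** Define $y_n$ by $y_n=n\mu(y_n)$, and put $\mu_n=y_n/n$. Then $y_n\uparrow\infty$, $\mu_n\downarrow0$, and $y_n^2/n=y_n\mu(y_n)$ is nondecreasing. Let
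$$J_n=\sum_{k>n}\frac{E(X-y_k)^+}{k}.$$

LEMMA 4. *For $j,k,n\ge1$,*
$$J_n\le\ell(y_n)+\mu_n,\qquad k(J_k-J_{k+j})\le j\mu_k,\qquad j(J_j-J_{j+k})\le y_k .$$

PROOF. For positive $X$, the inequality $y_k<X$ is the same as $k<X/\mu(X)$. Hence
$$J_n\le E\Big[X\log\frac{X}{n\mu(X)};X>y_n\Big]=\ell(y_n)+\int_0^\infty E[X;\,X>y_n,\ \mu(X)<\mu_ne^{-r}]\,dr .$$
The integrand is at most $\mu_ne^{-r}$, because $m\le\mu$. This proves the first inequality.

Next, $J_k-J_{k+j}\le\mu_k\log(1+j/k)$, which gives the second. Interchanging $j$ and $k$ gives $j(J_j-J_{j+k})\le y_j\log(1+k/j)$. For $j\ge k$ this is at most $k\mu_j\le y_k$. For $j<k$ it is at most $y_j(k/j)^{1/2}\le y_k$. ∎

THEOREM 1. (a) *For all large $x$, all $D\ge1$, and all $n$ with $n\ell(x)\le Dx$,*
$$a_n\ge n\,[\ell(x)-(\log D+4)\mu(x)].$$

(b) *If there is no optimal rule, there is a constant $C$ such that for all $n$*
$$a_n\le nJ_n+Cy_n\le n\ell(y_n)+(C+1)y_n. \tag{5}$$

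PROOF. (a) We may suppose that $u=\ell(x)>0$. Take $x$ so large that $P(X\le x)\ge\frac12$ and $2u\le x$. Put $n'=\lceil Dx/u\rceil\ge n$. Starting from the sum $0$ at time $n$, stop at the first time $\tau=k>n'$ with $X_k>ku$. Then
$$P(\tau<\infty)\le\sum_{k>n'}P(X>ku)\le m(x)/u .$$
The sum $\Sigma=\sum_{k>n'}m(ku)/k$ lies between $\ell((n'+1)u)\ge\ell(2Dx)$ and $\ell(n'u)\le u$. By (2),
$$E[X_\tau/\tau;\tau<\infty]=\sum_{k>n'}P(\tau\ge k)\frac{m(ku)}k\ge\Sigma-m(x)\ge\ell(x)-(\log D+2)\mu(x).$$
Given $\tau=k$, an earlier observation $X_i$ has conditional mean $0$ if $i\le n'$. Otherwise its conditional mean is $-m(iu)/P(X\le iu)\ge-2\mu(x)$. The earlier observations therefore contribute at least $-2\mu(x)$ to the expected reward. Now use $a_n\ge nV_n(0)$.

(b) Put $w_n=a_n/n-J_n$ and $W_n=\sup_{k\ge n}w_k^+$, so that $W_n\to0$. We must show that $W_n/\mu_n$ is bounded.

Consider a walk $(Z_i)_{i\ge k}$ with steps $X_i$, started from $Z_k=s<a_k$. Let $\tau$ be the first $i$ with $Z_i\ge a_i$. On $\{\tau<\infty\}$,
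$$Z_\tau/\tau\le Z_{\tau-1}/\tau+\mu_\tau+(X_\tau-y_\tau)^+/\tau .$$
The expectation of the last term is at most
$$\sum_{i>k}P(\tau\ge i)\frac{E(X-y_i)^+}{i}=J_k-E[J_\tau;\tau<\infty].$$
Since $J_{i-1}-J_i\le\mu_i$, we obtain
$$V_k(s)\le J_k+E\Big[\Big(\frac{Z_{\tau-1}}{\tau-1}-J_{\tau-1}\Big)^++2\mu_k;\ \tau<\infty\Big]. \tag{6}$$
The positive part in (6) is at most $W_k$, because $Z_{\tau-1}<a_{\tau-1}$.

Let $\pi_j=P(S_k\ge a_k\text{ for some }k\ge j\mid X_1,\dots,X_j)$. This is a nonnegative supermartingale, and its mean tends to zero by Lemma 1. Thus $\pi_j\to0$ almost surely. On $\{S_j<a_j\}$, (6) gives $S_j/j\le V_j(S_j)\le J_j+\pi_j(W_j+2\mu_j)$. Hence
$$(S_j-jJ_j)^+=o\big(j(W_j+\mu_j)\big)\quad\text{a.s.} \tag{7}$$

Suppose that $W_n/\mu_n$ is unbounded. Take an index at which this ratio sets a record, and move forward to an index at which the supremum defining $W$ is attained. Since $\mu_n$ is nonincreasing, we get in this way a sequence of integers $n$ along which
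$$w:=w_n=W_n,\qquad w/\mu_n\to\infty,\qquad W_j/\mu_j\le w/\mu_n\quad(j\le n).$$
All limits in the rest of the proof are along this sequence. Note that $nw\to\infty$.

For large $n$ we have $j(W_j+\mu_j)\le2nw$ when $j\le n$, since $y_j\le y_n$. When $j\ge n$ we have $W_j+\mu_j\le2w$. So (7) implies
$$\Delta_n:=\sup_{j\ge1}\frac{(S_j-jJ_j)^+}{(n+j)w}\to0\quad\text{a.s.}$$
We shall check the hypotheses of Lemma 3 with $u=J_n$ and $\delta=w/400$. For large $n$ it is clear that $u\le n\delta$ and $\mu(n\delta)\le\mu_n=o(\delta)$.

Let $n\le k\le2n$. If $kJ_k\ge a_k$, then $V_k(kJ_k)=J_k$. Otherwise apply (6) with $s=kJ_k$, realizing the walk as $Z_{k+j}=kJ_k+S_j$. By Lemma 4, for $j\ge1$,
$$\frac{Z_{k+j}}{k+j}-J_{k+j}=\frac{(S_j-jJ_j)+k(J_k-J_{k+j})+j(J_j-J_{k+j})}{k+j}\le w\Delta_n+\mu_n .$$
For $j=0$ the left side vanishes. In both cases
$$V_k(kJ_k)\le J_k+wE\min(1,\Delta_n)+3\mu_n=J_k+o(w),$$
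uniformly in $k$. Since $u\ge J_k$ and $V_k$ has slope at most $1/k$, it follows that $V_k(ku)\le u+\delta$ for large $n$.

Finally put $x=n\delta$. Lemma 4 gives $jJ_j\le ju+y_n$. Hence, with probability tending to one,
$$S_j\le ju+y_n+(n+j)w\Delta_n<j(u+\delta/2)+x\qquad\text{for all }j.$$
By Lemma 2(b) with $A=B=1$, this forces $\psi(x)<u+\delta/2$ for large $n$. By Lemma 2(a), $\phi(x)\le u+\delta$.

Lemma 3 now gives $w\le300\,\delta=\frac34w$, a contradiction. ∎

**4. The integral test and applications.** We need one more elementary fact.

LEMMA 5. *Suppose that $x^{1/2}f(x)$ is positive and nondecreasing for large $x$, and that $\int^\infty x\,dF/f<\infty$. Then $\int^\infty|\mu'(x)|\,dx/f(x)<\infty$.*

PROOF. We have $|\mu'(x)|=x^{-2}E[X^2;0<X\le x]$ almost everywhere, and $\int_z^\infty dx/(x^2f(x))\le2/(zf(z))$ for large $z$. Apply Fubini's theorem. ∎

THEOREM 2. *Assume* (1).

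(a) *If there is no optimal rule, then $g$ passes the test.*

(b) *If $h$ passes the test, then there is no optimal rule.*

PROOF. (a) We first note that, with a new constant $C$,
$$a_n\le n\,[\ell(x)+C\mu(x)]+Cx\qquad\text{for all }n\ge1,\ x>0. \tag{8}$$
If $y_n\ge x$, this follows from (5) and $y_n\le n\mu(x)$. If $y_n<x$, it follows from (5) and $n(\ell(y_n)-\ell(x))\le y_n\log(x/y_n)\le x$.

Fix $B\ge1$. By Lemma 1, $\sup_n(S_n-a_n)<\infty$ almost surely. Applying (8) at $Bx$, we see that with probability tending to one as $x\to\infty$,
$$S_n<n\,[\ell(Bx)+C\mu(x)]+(CB+1)x\qquad\text{for all }n.$$
Lemma 2(b) forces $\psi_{B^2}(x)<\ell(Bx)+C\mu(x)$ for large $x$. Now $\ell(x)-\ell(Bx)\ge m(Bx)\log B$ and $\mu(x)\le m(Bx)+Bq(x)$. By Lemma 2(a) and $B/2\ge\log B$,
$$g(x)\ge m(Bx)\log B+\tfrac12B^2q(x)-(C+2)\mu(x)\ge(\log B-C-2)\mu(x).$$
As $B$ is arbitrary, $g/\mu\to\infty$.

Choose $x_0$ so large that for $x\ge x_0$ Lemma 2 applies with $B=1$, and
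$$\mu(x)\le g(x),\qquad g(x/2)>0,\qquad \ell(x)\le x.$$
For such $x$ we have $\phi(x/2)<\ell(x/2)\le\ell(x)+2\mu(x)$. The bracket in Lemma 2(c) is therefore at most $8g(x)$. Also $\psi\ge\ell-3g$.

Put $N(x)=x/g(x)$. For $1\le n\le N(x)$, Lemma 2(c) and (8) give
$$P\big(S_{n-1}\ge(n-1)\ell(x)-4x\big)\ge c:=e^{-16}/4,\qquad a_n\le(n-1)\ell(x)+(2C+1)x .$$
Thus $P(S_{n-1}\ge a_n-Dx)\ge c$, where $D=2C+5$.

Let $x_n$ be the least $x\ge x_0$ with $N(x)\ge n$. Put $p_n=P(X\ge Dx_n)$ and
$$A_n=\{S_{n-1}\ge a_n-Dx_n,\ X_n\ge Dx_n\}.$$
Then $P(A_n)\ge cp_n$, and $P(A_i\cap A_j)\le p_ip_j$ for $i\ne j$. If $\sum p_n=\infty$, the Kochen–Stone lemma [11] gives $P(A_n\text{ i.o.})\ge c^2$, contrary to Lemma 1. Hence
$$E[\lfloor N(X/D)\rfloor;\,X\ge Dx_0]\le\sum p_n<\infty .$$
By (2), $g(x/D)\le g(x)+D\mu(x)\log D\le2g(x)$ for large $x$. So $\int^\infty x\,dF/g<\infty$.

(b) Since $h\le\ell$, we have $\mu=o(\ell)$ and $L\to\infty$. Put $T(x)=xL(x)/\mu(x)$. For large $x$ we have $T(x/2)\ge T(x)/8$. Theorem 1(a) with $D=Le^L$, together with Lemma 2(a), shows that for large $x$
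$$a_n\ge n\,[\psi(x)+h(x)/2],\qquad n\le T(x). \tag{9}$$

Let $M_n$ be the martingale (3) with $B=1$. Let $E_x$ be the event that $M_n\ge e^{nh(x)/2x}$ for some $n>T(x/2)$. Let $E_x'$ be the event that, for some $i\le n$, both $x/2<X_i\le x$ and $M_n\ge e^{nh(x)/2x}$.

Suppose that $S_n\ge a_n$ with $n$ large. Let $x$ be the least of the numbers $1,2,4,\dots$ such that $x\ge\max_{i\le n}X_i$ and $T(x)\ge n$. This $x$ tends to infinity with $n$. By (9), $M_n\ge e^{nh(x)/2x}$, and by the minimality of $x$ one of $E_x,E_x'$ occurs. In view of Lemma 1, it is enough to show that $P(E_x)$ and $P(E_x')$ are summable over $x=2^j$.

The maximal inequality for nonnegative martingales, applied from time $i$, gives
$$P(E_x')\le\sum_{i\ge1}e^{-ih(x)/2x}E[M_i;\,x/2<X_i\le x]\le\frac{2e^2x}{h(x)}P(x/2<X\le x).$$
We have $\mu(L+\log L)=\mu\,\omega(\ell/\mu)$ with $\omega$ positive, increasing and concave. This expression increases with both $\mu$ and $\ell$, and so is nonincreasing in $x$. With (2) we get $h(x)\ge h(z)-\mu(z)\ge h(z)/2$ for $x/2<z\le x$ and $x$ large. The convergence of $\int^\infty z\,dF(z)/h(z)$ therefore makes $P(E_x')$ summable.

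Put $\lambda=\ell+\mu$, so that $x\lambda'(x)=-\mu(x)$. For large $x$ the maximal inequality gives
$$P(E_x)\le\exp\{-Lh/(16\mu)\}\le e^{-2L}\le(\mu/\lambda)^2 .$$
Since $\mu$ is nonincreasing and $x\lambda(x)$ is nondecreasing, it suffices to bound
$$\int_1^\infty\frac{\mu^2}{\lambda^2}\frac{dx}x=\int_1^\infty\mu\,d(1/\lambda)\le1+\int_1^\infty\frac{|\mu'|}{\lambda}\,dx .$$
Here $\lambda\ge h$, and $x^{1/2}\lambda(x)$ eventually increases because $\mu=o(\lambda)$. The last integral is finite by Lemma 5. ∎

COROLLARY 1. *If $I=\infty$ or $\theta>1$, there is an optimal rule. If $I<\infty$ and $\theta<1$, there is none.*

PROOF. If $g$ passes the test, then $I<\infty$, since $g\le\ell$. So we may assume that $I<\infty$. Then
$$\frac{m(x)}{\ell(x)}\le\int_{(x,\infty)}\frac{z\,dF(z)}{\ell(z)}\to0 .$$
Thus $\ell$ is slowly varying, and $x^{1/2}\ell(x)$ eventually increases. It follows that $\mu=o(\ell)$, and hence $g-h=o(\ell)$.

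The function $K(z)=1-(1-e^{-z})/z$ is a distribution function on $(0,\infty)$ with density at most $\frac12$, and
$$\phi(x)=E[YK(Y/x)]=\int_0^\infty m_-(xz)\,dK(z). \tag{10}$$
For fixed large $x_0$, the range $xz\le x_0$ contributes $O(1/x)=o(\ell(x))$. On the remaining range $\ell(xz)\le\max(1,z^{-1/2})\ell(x)$. Dominated convergence gives $\limsup\phi/\ell\le\theta$. Conversely, $\phi(x/z)\ge K(z)m_-(x)$ for every fixed $z$. Therefore $\limsup\phi/\ell=\theta$.

If $\theta>1$, then $g$ is negative at arbitrarily large $x$ and fails the test. If $\theta<1$, then $\liminf h/\ell>0$ and $h$ passes. ∎

This contains Klass's criteria. Criterion (i) is part of the statement. The hypothesis of (ii) says that $E[|X|/\ell(|X|);|X|>1]<\infty$, which gives $I<\infty$ and $\theta=0$. If $I$ and $\theta$ are both finite, then $P(|X|\ge b_nc_n)=O(1/(nc_n))$ is summable, so the hypothesis of (iii) fails. Also, a finite moment of $X^+$ of order greater than one prevents $\ell$ from varying slowly, and so implies $I=\infty$.

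For the next result, recall that a Hardy field is a field of germs of real functions at $+\infty$ which is closed under differentiation. The logarithmico-exponential functions form one. Every member of a Hardy field is eventually monotone, and every Hardy field lies in one which contains the real constants and is closed under integration [14].

COROLLARY 2. *Suppose either that $g/\mu$ eventually differs from a monotone function by a bounded amount, or that $P(X>x)$ and $P(X<-x)$ belong to a common Hardy field. Then there is no optimal rule if and only if $g$ passes the test.*

PROOF. Assume that $g$ passes. We must show that there is no optimal rule.

In the first case $g\sim\gamma\mu$, with $\gamma$ increasing to infinity. Since $xg'\ge-\mu$ almost everywhere, $x^{1/2}g(x)$ eventually increases. Lemma 5 gives $\int^\infty\gamma^{-1}\,d\log(1/\mu)<\infty$. By Kronecker's lemma $\log(1/\mu)=o(\gamma)$. Hence $h\sim g$, and Theorem 2(b) applies.

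In the second case we have $I<\infty$ and $\theta\le1$, and by Corollary 1 we may take $\theta=1$. The functions $m,m_-,\ell,\mu$ lie in a common Hardy field. Thus $m_-'/\ell'$ has a limit, which is $1$ by l'Hôpital's rule. From (10),
$$|\phi(x)-m_-(x)|\le2\int_0^\infty|\ell(xz)-\ell(x)|\,dK(z)+O(1/x)=O(\mu(x)). \tag{11}$$
Here we used $\int_0^1(\ell(xz)-\ell(x))\,dz=\mu(x)$ for the range $z\le1$, and (2) with $1-K(z)\le1/z$ for $z>1$. So $g/\mu=(\ell-m_-)/\mu+O(1)$, and we are in the first case. ∎

EXAMPLE 1. Let $m(x)=(\log x)^{-2}$ for large $x$. Then $\ell(x)=1/\log x$ and $I<\infty$. If $m_-(x)=\theta/\log x$ for large $x$, there is an optimal rule exactly when $\theta\ge1$. Now let
$$m_-(x)=\frac1{\log x}-\frac{(\log\log x)^\beta}{(\log x)^2},\qquad\beta>0 .$$
By (11), $g\sim(\log\log x)^\beta/(\log x)^2$. With $t=\log x$, the integral in the test behaves like $\int^\infty dt/(t\log^\beta t)$. There is an optimal rule exactly when $\beta\le1$.

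**5. The critical case without regularity.** We now show that the two halves of Theorem 2 cannot be brought together.

THEOREM 3. (a) *For each $0\le c<1$ there is a law satisfying* (1) *for which $g-c\mu L$ passes the test and an optimal rule exists.*

(b) *There are two laws satisfying* (1) *which coincide on $(0,\infty)$, whose left tails are asymptotically equal, and whose functions $g$ are asymptotically equal and pass the test, such that exactly one of them has an optimal rule.*

PROOF. For $j\ge4$ put $t_j=2^j$ and $z_j=e^{t_j}$. Given numbers $|\kappa_j|\le\frac12$, let
$$u_j=\frac1{t_j}+\kappa_j\frac{\log t_j}{t_j^2}.$$
Give $X$ the density $2/(x^2\log^3x)$ on $(e^2,\infty)$. Give it mass $(u_j-u_{j+1})/z_j$ at $-z_j$, mass $\frac14-u_4$ at $-1$, and the remaining mass at $0$. Then (1) holds, $E[Y;Y\ge z_j]=u_j$, and for large $x$
$$\ell(x)=\frac1{\log x},\qquad\mu(x)=\frac{1+O(1/\log x)}{\log^2x},\qquad P(X>x)\sim\frac2{x\log^3x}.$$

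*The function $g$.* Every large $x$ can be written as $z_je^{-r}$ with $-t/2\le r\le t/4$, where $t=t_j$. By (10),
$$\phi(x)=u_j-(u_j-u_{j+1})(1-K(e^r))+O(e^{-t/4}). \tag{12}$$
For $r\le0$ this gives
$$tg=\frac r{t-r}+\frac{1-K(e^r)}2+o(1).$$
If $-1\le r\le0$, the first term is $o(1)$ and the second exceeds $0.3$. If $r\le-1$, the first is at least $-\frac13$ and the second exceeds $0.4$. So $tg$ is bounded away from zero for $r\le0$. For $r\ge0$ and large $j$,
$$t^2g\ge r+\tfrac14te^{-r}-\kappa_j\log t-o(1)\ge\max(r,\log t)-\kappa_j\log t-1, \tag{13}$$
while $t^2\mu=1+O((r+1)/t)$ and $L=\log t+O(1)$.

Suppose a function $f$ satisfies, for some $\epsilon>0$ and all large $j$,
$$tf\ge\epsilon\quad(r\le0),\qquad t^2f\ge\epsilon\big[(r-\log t)^++(\log t)^{1/2}\big]\quad(r\ge0).$$
Then $f$ passes the test. Indeed $x\,dF(x)=O(t^{-3})\,dr$, so the $j$th range contributes $O(t^{-1}\log t)$ to the integral. By (13), this applies to $g-c\mu L$ whenever $\limsup\kappa_j<1-c$. It also applies to $h$ when $\kappa_j=-j^{-1/2}$, and for that law there is consequently no optimal rule.

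*Existence when $\kappa_j=\kappa>0$ for all large $j$.* Suppose there is no optimal rule, so that (5) holds. We have $y_k\sim k/\log^2k$ and $J_k\sim1/\log k$. For large $k$ put
$$\tilde y_k=\frac k{\log k\,\log\log k},\qquad G_k=\{S_{k-1}\le kJ_k-\tilde y_k\},$$
$$e_k=\frac{E(X-y_k)^+-E(X-\tilde y_k)^+}{k}\sim\frac{2\log\log k}{k\log^3k}.$$

Fix a small $\eta>0$. Call $k$ *good* if $(1+\eta)t_i\le\log k\le(2-\eta)t_i$ for some $i$. Apply Markov's inequality to (3) with $x=y_k$ and $B=1$, and note that $kP(X>y_k)\to0$. With probability tending to one,
$$S_{k-1}\le k(\phi(y_k)+\mu_k)+y_k(\log k)^{1/2}.$$
For good $k$, (10) gives $\phi(y_k)\le u_{i+1}+o(1/t_i)\le(1-\eta/2+o(1))/\log k$. Hence $P(G_k)\to1$ along the good $k$.

Now let $t=t_j$ and $n=\lfloor tz_j\rfloor$, so that $y_n\sim z_j/t$. By (12), both $\phi(y_n)$ and $\phi(y_n/2)$ equal $u_j+O(t^{-2})$. By Lemma 2(c) and Lemma 1, there is a constant $C'$ such that the event
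$$A=\{n(u_j-C't^{-2})\le S_n<a_n\}$$
has probability bounded away from zero as $j\to\infty$.

Let $\tau$ be the first $k>n$ with $S_k\ge a_k$. On $A\cap\{\tau=k\}$, the inequality $S_{k-1}<a_{k-1}$ and (5) give
$$S_k\le kJ_k+(C+2)y_k+(X_k-y_k)^+ .$$
If $G_k$ also occurs, the last term may be replaced by $(X_k-\tilde y_k)^+$. The event $A\cap G_k\cap\{\tau\ge k\}$ is independent of $X_k$. The computation leading to (6) therefore yields
$$E[S_n/n;A]\le E[V_n(S_n);A]\le P(A)\big(J_n+(C+2)\mu_n\big)-\sum_{k>n}e_kP(A\cap G_k\cap\{\tau\ge k\}).$$

By Lemma 1, $P(\tau<\infty)\to0$. So the last probability is $P(A)-o(1)$, uniformly over good $k>n$. The sum of $e_k$ over these $k$ is $(1-O(\eta)-o(1))\,t^{-2}\log t$. By Lemma 4, $J_n\le t^{-1}+t^{-2}(\log t+O(1))$. Dividing by $P(A)$, we find
$$\frac1t+\kappa\frac{\log t}{t^2}\le\frac1t+\big(O(\eta)+o(1)\big)\frac{\log t}{t^2}.$$
This is false for small $\eta$. Hence there is an optimal rule, and taking $\kappa<1-c$ proves (a).

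*Existence for some sequence $\kappa_j\downarrow0$.* First observe that lowering the $\kappa_j$ cannot raise the boundary. It lowers $E(Y-x)^+=x\int_x^\infty m_-(u)u^{-2}du$, and it leaves the mean and the law of $X^+$ unchanged. The new law is thus smaller in the convex order. The old functions $V_n$ are convex, so under the new law they give a nonnegative supermartingale which dominates the reward. The new $V_n$, and hence the new $a_n$, are no larger than the old.

Start with $\kappa^{(1)}_j=\frac12$ for all $j$. Suppose $\kappa^{(i)}$ is eventually equal to $2^{-i}$, and let $F_i$ and $a^{(i)}_n$ be its law and boundary. By what we have just proved and Lemma 1, there is an $n_i$ such that under $F_i$
$$P\big(S_n\ge a_n^{(i)}\text{ for some }n\in[i,n_i]\big)\ge\tfrac34 .$$
Choose $j_i$, larger than all earlier choices, with the following property: any law of our family whose parameters agree with $\kappa^{(i)}$ for $j<j_i$ is within $1/(4n_i)$ of $F_i$ in total variation. Obtain $\kappa^{(i+1)}$ by halving $\kappa_j^{(i)}$ for $j\ge j_i$.

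The limiting sequence decreases to zero, and its boundary satisfies $a_n\le a_n^{(i)}$ for every $i$. Under its law, therefore, $P(S_n\ge a_n\text{ for some }n\ge i)\ge\frac12$ for every $i$. By Lemma 1 it has an optimal rule.

Compare this law with the one given by $\kappa_j=-j^{-1/2}$, which has no optimal rule. The two coincide on $(0,\infty)$, and their masses at $-z_j$ are asymptotically equal. By (12), their functions $g$ differ by $o(t^{-2}\log t)$. This is $o(g)$ by (13) and the bound for $r\le0$. Both functions $g$ pass the test, and (b) follows. ∎
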